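\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Ti}{Ti}

\title{The Settling Time--Accuracy Frontier of High-Order\\ State Constrained Systems in Normal Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how soon the output of an $n$th-order integrator chain can settle in a prescribed band without violating full-state constraints. The chain starts at rest, within half of its output constraint. Suppose that the intermediate constraints are no tighter than the geometric interpolation of the first and the last, as happens when all are equal. Then the normalized minimum time is $(n-1)\Theta(\beta)+O(n^{1/3}\ln^{2/3}n)$, uniformly in the relative accuracy $e^{-(n-1)\beta}\le1/2$. The function $\Theta$ has a closed parametric form involving the Lobachevsky function, and it increases from $2/\pi$ to $4/e$. The lower bound holds for every input. The upper bound is attained by a feedback that tolerates an unknown nonaffine last equation, an unknown control direction, and exponentially small perturbations of the other equations. For arbitrary constraints and fixed accuracy, two-sided bounds with the common leading constant $2/\pi$ are obtained. As a consequence, with equal constraints and fixed amplitudes, the rule $\lambda<1/n$ that makes a finite-time performance function smooth enough for backstepping forces a preset time of order at least $n^2$, although order $n$ is achievable.
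\end{abstract}

\section{Introduction}
Funnel control \cite{irs} and prescribed performance control \cite{br} confine a tracking error to a tube chosen by the designer. \cite{liu} used a tube that reaches its final width in finite time. \cite{tee} introduced integral barrier Lyapunov functions for state constraints, together with a feasibility check on the virtual controls. Wu, Wang and Ma \cite{wwm} combined these tools for pure-feedback systems of arbitrary order $n$. Their performance function can be written as
\begin{equation}\label{PF}
\bar\mu(t)=\mu+\mu_0(1-t/T_0)_+^{1/\lambda},
\end{equation}
where $\mu$, their $\mu_{T_0}$, is the final accuracy. To keep $n$ derivatives of $\bar\mu$ free of singularities, they require $\lambda<1/n$. The order of the plant thus enters the specification, apparently for a technical reason. This suggests a question. Which triples $(n,T_0,\mu)$ do the state constraints themselves allow, and how much is lost by taking $\lambda<1/n$?

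For an integrator chain and $\mu=0$, this is a classical time-optimal problem. \cite{lou,sch} proved that a unit rest-to-rest motion with $m$th derivative bounded by one needs the time $4((m-1)!/4)^{1/m}\sim4m/e$. \cite{wang1} developed switching laws and planning algorithms under full-state constraints, and \cite{wang2} studied chattering of the optimal controls. When $\mu>0$, the output need not come to rest and may oscillate inside the band forever. The rest-to-rest time is then only an upper bound, while Taylor's formula gives a lower bound asymptotic to $m/e$. For general bounds on the derivatives, the quantitative Denjoy--Carleman estimates of \cite{bang} and \cite[Sec.~1.3]{hor} also leave a constant factor undetermined.

Limits of finite-time control have received renewed attention. \cite{aal} computed an accuracy frontier under an integral gain budget, attained within an unrestricted class of vector fields. \cite{gad} derived recovery times for constricting tubes under bounded inputs. The review \cite{bin} observed that sharp lower bounds on feasible horizons remain difficult to compute. In approximation theory, \cite{sc} solved Landau's problem on a half-line, and \cite{kal} found the exponential growth rate, in the order, of the best Sobolev extension operator from a half-line. To our knowledge, the sharp trade-off between order, settling time and accuracy has not been determined, even for the integrator chain with a bounded input.

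In this paper, we determine that trade-off as the order grows, for motions that start at rest. The main contributions are as follows.

(1) For constraints satisfying Assumption \ref{A2}, which include equal ones, we give an explicit sufficient condition and an explicit necessary condition on $(n,T_0,\mu)$. They differ only by a logarithmic term (Theorems \ref{T1} and \ref{T2}), and they lead to the frontier $\Theta$ (Theorem \ref{T4}). In particular, exact arrival takes asymptotically $2\pi/e\approx2.31$ times as long as arrival in any fixed band.

(2) The sufficient condition is realized by a feedback for the plants of Assumption \ref{A1}. These have an unknown nonaffine last equation and are otherwise close to an integrator chain.

(3) For arbitrary constraints and fixed accuracy, the leading term is identified as $2/\pi$ times a sum of time constants, provided that this sum is large compared with its largest term (Theorem \ref{T3}). For equal constraints, this gives the asymptotically least $T_0$ in (\ref{PF}) for every $\lambda$ (Corollary \ref{C1}).

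Several techniques are borrowed. Constructing an exponent from its boundary behavior is the $g$-function method \cite{deift}. Rounding a density to a set of zeros comes from weighted approximation \cite{totik}, and the sign counting is variation diminishing \cite{karlin}. The lower bound in Theorem \ref{T3} is a quantitative use of Ostrowski's approach to quasianalyticity \cite{ost}. The oscillating static gain is taken from funnel control \cite{bir}.

Section 2 states the problem and defines the frontier. Section 3 constructs the reference trajectory and the controller. Section 4 proves the converse and derives the asymptotic laws. Section 5 evaluates the formulas, and Section 6 concludes.

\section{Problem Statement and Preliminaries}
Let $m=n-1\ge2$, and consider the pure-feedback system
\begin{equation}\label{plant}
\left\{\begin{array}{l}
\dot x_i=f_i(\bar x_i,x_{i+1})+d_i(t),\quad i=1,\ldots,m,\\
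\dot x_n=f_n(\bar x_n,u)+d_n(t),\\
y=x_1,
\end{array}\right.
\end{equation}
where $\bar x_i=[x_1,\ldots,x_i]^T$, the $f_i$ are smooth, and the $d_i$ are continuous and bounded. Positive constraints $k_{c1},\ldots,k_{cn}$ are given. Throughout the paper,
\[
x(0)=[z_0,0,\ldots,0]^T,\qquad 0<z_0\le k_{c1}/2,\qquad 0<\mu\le z_0/2 .
\]
The control objective is
\begin{equation}\label{obj}
|x_i(t)|<k_{ci}\quad(t\ge0,\ i=1,\ldots,n),\qquad |x_1(t)|\le\mu\quad(t\ge T_0).
\end{equation}
The \emph{chain} is the plant $\dot x_i=x_{i+1}$, $\dot x_n=u$. Let $T^*$ be the infimum of the times $T_0$ for which some locally integrable input makes the chain satisfy (\ref{obj}). No controller can guarantee a time below $T^*$ for a class of plants containing the chain, such as the class of \cite{wwm}. Our controller is designed for the following class.

\begin{assumption}\label{A1}
On the box $|x_i|\le k_{ci}$, and for all $t$ and $u$, we have $|f_i+d_i-x_{i+1}|\le D$ for $i\le m$, and $|\partial f_n/\partial u|\ge g_{n0}>0$. The functions $f_i,d_i$, the constant $g_{n0}$ and the sign of $\partial f_n/\partial u$ are unknown.
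\end{assumption}

\begin{assumption}\label{A2}
$k_{c1}=k_{cn}=1$, and $k_{ci}\ge1$ for all $i$.
\end{assumption}

The equalities in Assumption \ref{A2} fix the units of amplitude and time. In arbitrary units, the assumption reads $k_{ci}\ge k_{c1}^{(n-i)/m}k_{cn}^{(i-1)/m}$. Below, $C$ denotes absolute constants, and a hat denotes the Laplace transform. We use two classical results.

\begin{lemma}\label{L1}\cite{kol}
If $|\eta|\le1$ and $|\eta^{(m)}|\le1$ on $\mathbb R$, then $|\eta^{(j)}|\le\pi/2$ for $0<j<m$.
\end{lemma}

\begin{lemma}\label{L2}\cite{lou,sch}
There is $\eta\in W^{m,\infty}(\mathbb R)$ with $|\eta^{(m)}|\le1$, $\eta=1$ for $t\le0$, and $\eta=0$ for $t\ge4((m-1)!/4)^{1/m}$. By Stirling's formula, this time is at most $4m/e$.
\end{lemma}

For $0<\varphi<\pi$, put
\begin{equation}\label{par}
\ell=\frac{2\varphi}{\pi\sin\varphi},\qquad
\beta=\frac1\pi\int_0^\varphi(1-\xi\cot\xi)\,d\xi
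=\frac{\varphi-\varphi\ln(2\sin\varphi)-\Lambda(\varphi)}{\pi},
\end{equation}
where $\Lambda(\varphi)=-\int_0^\varphi\ln(2\sin\xi)\,d\xi$ is the Lobachevsky function. As $\varphi$ increases, $\ell$ increases from $2/\pi$ to $\infty$, and $\beta$ increases from $0$ to $\infty$. Define
\begin{equation}\label{front}
F(\ell)=\beta,\qquad \Theta(\beta)=\ell e^{-\beta},
\end{equation}
with $F=0$ on $(-\infty,2/\pi]$ and $\Theta(0)=2/\pi$.

\begin{lemma}\label{L3}
(a) $\Theta$ increases from $2/\pi$ to $4/e$. Moreover, $|\Theta(\beta)-\Theta(\beta')|\le C|\beta-\beta'|^{2/3}$ and $4/e-\Theta(\beta)\le Ce^{-\beta}$.

(b) $0\le F'\le1/2$ and $F(3)>1/2$.

(c) If $mF(\ell)\ge1$, then $m\ell\sin\varphi\ge2$.
\end{lemma}

\begin{proof}
Differentiating (\ref{par}) gives $F'=\frac12\sin\varphi$ and $\Theta'=\Theta\cdot(\pi/\varphi-1)$. Since $\Lambda(\pi)=0$,
\[
\Theta=\frac{4\varphi}{\pi}(2\sin\varphi)^{\varphi/\pi-1}e^{(\Lambda(\varphi)-\varphi)/\pi}\longrightarrow\frac4e\qquad(\varphi\to\pi).
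\]
For $\varphi\le\pi/2$ we have $\beta\le C\varphi^3$, so $\Theta'\le C\beta^{-1/3}$. For $\varphi\ge\pi/2$ we have $\pi-\varphi\le\frac\pi2\sin\varphi=\varphi/\ell$, so $\Theta'\le e^{-\beta}$. This proves (a). From $\Theta\le4/e$ we get $F(3)\ge\ln(3e/4)>1/2$. Finally, $m\ell\sin\varphi=2m\varphi/\pi$. This is at least $m$ if $\varphi\ge\pi/2$, and at least $2m\beta$ otherwise.
\end{proof}

For $L>0$, let $\mathcal Y(L)$ be the set of $\eta\in W^{m,\infty}(\mathbb R)$ such that
\[
\eta\ \text{is constant on }(-\infty,0],\qquad|\eta^{(m)}|\le1,\qquad|\eta|\le1\ \text{on }[L,\infty).
\]
Put $A(L)=\sup\{\eta(0):\eta\in\mathcal Y(L)\}$. This function is nondecreasing, and $1\le A(L)\le1+L^m/m!$. The central estimate of the paper is
\begin{equation}\label{main}
\bigl|\ln A(L)-mF(L/m)\bigr|\le\Gamma(L):=3\ln(L+3m)+5\qquad(m\ge2,\ L>0).
\end{equation}
The lower bound on $A$ is proved in Section 3 and the upper bound in Section 4.

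\section{Controller Design}
The design has five steps. In the first three, fix $\varphi$ with $mF(\ell)\ge1$, and write
\[
a=\sin\varphi,\qquad c=\cos\varphi,\qquad F=F(\ell),\qquad L=m\ell .
\]
By Lemma \ref{L3}, $aL\ge2$. Let $\Omega=\mathbb C\setminus\{\ii\omega:|\omega|\ge a\}$. The subscripts $+$ and $-$ denote boundary values at $\ii\omega$ from the right and from the left. All branches are principal. The functions constructed on $\Omega$ are real on the real axis, so their boundary values need only be computed for $\omega>0$.

\medskip
\textbf{Step 1: The exponent.}
On $\Omega$, the function $r=\sqrt{s^2+a^2}$ has positive real part. Define
\begin{equation}\label{g}
Q(s)=\frac{\ell r}{2}-\frac12+\frac1\pi\arctan\frac cr,\qquad
g(s)=F+\int_0^s\Bigl(Q(\xi)-\frac{\ell\xi}{2}-\frac1\pi\arctan\xi\Bigr)\frac{d\xi}{\xi}.
\end{equation}
By (\ref{par}), $Q(0)=0$, so $g$ is analytic on $\Omega$. Its derivative has at most logarithmic singularities, so $g$ extends continuously to each closed half-plane. At infinity, $r=\pm s+O(1/|s|)$ and $\arctan s=\pm\pi/2+O(1/|s|)$ for $\pm\re s>0$. Hence
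\begin{equation}\label{inf}
g(s)=-\ln s+O(1)\quad(\re s>0),\qquad g(s)=-\ell s+O(1)\quad(\re s<0).
\end{equation}

For $a<\omega<1$, put $\rho=\sqrt{\omega^2-a^2}$. Then $r_\pm=\pm\ii\rho$ and $\rho\le|c|\omega$. The identity $\arctan(c/r)=\frac\pi2\sgn c-\arctan(r/c)$ gives
\begin{equation}\label{nu}
Q_\pm=\frac{\sgn c-1}{2}\pm\ii\pi\omega\nu(\omega),\qquad
\nu(\omega)=\frac1{\pi\omega}\Bigl(\frac{\ell\rho}2-\frac1\pi\artanh\frac\rho c\Bigr).
\end{equation}
Thus $g_+-g_-=2\pi\ii\int_a^\omega\nu$ on this interval. If $c<0$, then $\nu>0$. If $c>0$, then $\nu<0$, because $\varphi<\tan\varphi$ gives $\ell/2<1/(\pi c)$. In both cases,
\begin{equation}\label{nu2}
|\nu|\le\frac{\ell}{2\pi}+\frac{\artanh\omega}{\pi^2\omega},\qquad
\|\nu\|_{L^2(a,1)}\le\frac\ell{2\pi}+\frac1{\pi\sqrt6}\le\frac\ell2 .
\end{equation}

For $0<\omega<1$, let $P=-\re Q_\pm=-\omega\frac{d}{d\omega}\re g_\pm$. For a moment, fix $\omega$ and let $\varphi$ vary over $(0,\pi)$. Then $P$ is continuous in $\varphi$. By (\ref{nu}), it equals $0$ for $\varphi\le\arcsin\omega$ and $1$ for $\varphi\ge\pi-\arcsin\omega$. In between, $r=\sqrt{a^2-\omega^2}$, $\partial_\varphi r=ac/r$ and $\partial_\varphi\arctan(c/r)=-a/r$. Therefore
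\[
\partial_\varphi P=\frac{1-\varphi\cot\varphi}{\pi}\cdot\frac{\omega^2}{ar}\ge0 ,
\]
so $0\le P\le1$. Since $\int_0^a\omega\,d\omega/(ar)=1$, Tonelli's theorem gives $\int_0^1P\,d\omega/\omega=F$. It follows that $\re g_\pm(\omega)=\int_\omega^1P(x)\,dx/x$, and
\begin{equation}\label{in}
0\le\re g_\pm\le\min\{F,-\ln|\omega|\}\qquad(|\omega|\le1).
\end{equation}
On $a\le|\omega|\le1$, we have $\re g_\pm=0$ if $c>0$, and $\re g_\pm=-\ln|\omega|$ if $c<0$.

For $\omega>1$, we have $\re Q_\pm=-1/2$ and $\re(\arctan)_\pm=\pm\pi/2$. Thus
\begin{equation}\label{out}
\re g_+=-\ln|\omega|,\qquad\re g_-=0\qquad(|\omega|\ge1).
\end{equation}

\textbf{Step 2: Rounding the jump.}
Let $N(x)=m\int_a^x|\nu|$ and $\vartheta=N-\lfloor N\rfloor$. Let $\omega_j\in(a,1]$ be the points where $N$ is a positive integer. On $\Omega$, define
\[
E(s)=\prod_j\Bigl(1+\frac{s^2}{\omega_j^2}\Bigr)\exp\Bigl(-\int_a^1\ln\Bigl(1+\frac{s^2}{x^2}\Bigr)dN(x)\Bigr),
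\]
with $E=1$ if $c=0$. By (\ref{nu2}), $E$ extends continuously to each closed half-plane. Also $E(0)=1$, and $E_+=e^{-2\pi\ii N(\omega)}E_-$ for $a<\omega<1$. We claim that
\begin{equation}\label{E}
|E(s)|\le B:=eL^2\quad(s\in\Omega),\qquad E(\sigma)\ge(1+\sigma^2/a^2)^{-1}\quad(\sigma>0).
\end{equation}

Put $q(x)=\ln|1+s^2/x^2|$ and $\tilde q=\max\{q,-2\ln L\}$. Integration by parts gives
\[
\ln|E(s)|\le-\tilde q(1)\vartheta(1)+\int_a^1\vartheta\,d\tilde q+\int_a^1(\tilde q-q)\,dN .
\]
The function $v\mapsto|1+s^2v|$ is convex and equals $1$ at $v=0$. Hence $\tilde q$ is first nonincreasing and then nondecreasing, so $\int\vartheta\,d\tilde q\le\tilde q(1)-\min\tilde q$. Moreover, $\tilde q(1)=\min\tilde q$ whenever $\tilde q(1)>0$. The first two terms therefore add up to at most $2\ln L$. Next, $|1+s^2/x^2|\ge|x-|s||$ for $x\le1$. So $\tilde q-q\le\ln^+(L^{-2}/|x-|s||)$, whose $L^2$ norm is at most $2/L$. By (\ref{nu2}), the third term is at most $1$. This proves the first inequality in (\ref{E}). For $s=\sigma$, the function $q$ is positive and decreasing, so $\ln E(\sigma)=-q(1)\vartheta(1)+\int\vartheta\,dq\ge-q(a)$. This proves the second.

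Now set
\[
(G,H)=(e^{mg}E,\ e^{-mg})\quad\text{if }c\le0,\qquad
(G,H)=(e^{mg},\ e^{-mg}E)\quad\text{if }c>0 .
\]
The function that carries the factor $E$ has no jump on $|\omega|<1$. The other may jump on $a\le|\omega|\le1$, but there $|H_\pm|=|\omega|^m$ if $c<0$, and $|G_\pm|=1$ if $c>0$. Together with (\ref{in})--(\ref{E}), this gives
\begin{align}
G(0)&=e^{mF}, & |G_+|&\le B\min\{e^{mF},|\omega|^{-m}\}, & |G_+-G_-|&\le2B\,\mathbf 1_{|\omega|\ge a},\label{G}\\
H(\sigma)&\ge\frac{e^{-mF}}{1+\sigma^2/a^2}, & |H_-|&\le B, & |H_+-H_-|&\le2B|\omega|^m.\label{H}
\end{align}
The bound on $H(\sigma)$ uses $\re g\le F$ in the right half-plane, which follows from the maximum principle. The function $G$ generates a fast trajectory. The function $H$ will show in Section 4 that no trajectory is much faster.

\medskip
\textbf{Step 3: A fast trajectory.}
Let $\kappa(s)=(1-e^{-s})/s$, so that $|\kappa(\ii\omega)|\le\min\{1,2/|\omega|\}$. Let $\mathcal C$ run upward along the right side of the imaginary axis, with a small detour to the right of $0$. Define
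\[
\eta(t)=G(0)-\frac1{2\pi\ii}\int_{\mathcal C}G(s)\kappa(s)e^{st}\frac{ds}{s}.
\]
By (\ref{inf}), $G\kappa/s=O(|s|^{-m-2})$ in the right half-plane. Hence $\eta$ is a real $C^m$ function, equal to $e^{mF}$ for $t\le0$. By (\ref{G}), $F\le L/4$ and $L\ge2$,
\[
|\eta^{(m)}|\le\frac B\pi\Bigl(\int_0^1\min\{e^{mF}\omega^{m-1},\omega^{-1}\}\,d\omega+2\Bigr)
=\frac B\pi\Bigl(\frac1m+F+2\Bigr)\le BL .
\]
For $t\ge L+1$, the integrand is $O(|s|^{-2})$ in the left half-plane, again by (\ref{inf}). Its integral over the mirror image of $\mathcal C$ therefore vanishes. Subtract that integral. The residue at $0$ cancels $G(0)$, and only the jump remains:
\[
|\eta(t)|\le\frac1{2\pi}\int_{|\omega|\ge a}|G_+-G_-|\,|\kappa|\,\frac{d\omega}{|\omega|}
\le\frac{2B}{\pi}\Bigl(\ln\frac1a+2\Bigr)\le BL .
\]
Thus $\eta/(BL)\in\mathcal Y(L+1)$, and $A(L+1)\ge e^{mF-1}L^{-3}$.

Now let $L>0$ be arbitrary. If $mF((L-1)/m)\ge1$, apply the last inequality to $L-1$ and use $F'\le1/2$. Otherwise $mF(L/m)\le3/2$, while $A(L)\ge1$. In both cases,
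\begin{equation}\label{low}
\ln A(L)\ge mF(L/m)-3\ln(L+3m)-2 .
\end{equation}

\textbf{Step 4: Removal of overshoot.}
The trajectory of Step 3 has not been shown to respect the constraints on $x_1,\ldots,x_{n-1}$. The next lemma replaces it by one that does.

\begin{lemma}\label{L4}
Some $\eta\in\mathcal Y(L)$ satisfies $\eta(0)=A(L)$ and is nonincreasing on $[0,L]$.
\end{lemma}

\begin{proof}
First impose $|\eta|\le1$ only at nodes $L=t_1<\cdots<t_J$. Put $p_j(t)=(t_j-t)_+^{m-1}/(m-1)!$. By Taylor's formula, $\eta(0)=\eta(t_j)-\int_0^\infty p_j\eta^{(m)}$. The vectors $(v_j-\int_0^\infty p_jw)_j$ with $|v_j|\le1$ and $|w|\le1$ form a compact convex neighborhood $\mathcal K$ of $0$. The optimal value $A_J\ge A(L)$ is the largest number with $A_J[1,\ldots,1]^T\in\mathcal K$. A supporting hyperplane at this point gives numbers $\gamma_j$ with $\sum\gamma_j=1$ and
\[
A_J=\sum_j|\gamma_j|+\int_0^\infty|p|,\qquad p=\sum_j\gamma_jp_j .
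\]
These numbers minimize the right side among all vectors with sum one. An optimal $\eta$ satisfies $\eta(t_j)=\sgn\gamma_j$ where $\gamma_j\ne0$, and $\eta^{(m)}=-\sgn p$ almost everywhere on $\{p\ne0\}$.

Let $t_*$ be the last node with $\gamma_j\neq0$. We show that $p$ has finitely many zeros in $(0,t_*)$. On $(0,t_1)$ its leading coefficient is nonzero. Suppose that $p$ vanishes on some $(t_j,t_{j+1})\subset(0,t_*)$. Then the terms of index greater than $j$ sum to zero on $(0,t_{j+1})$, and their coefficients sum to zero. Deleting them contradicts minimality.

Say that an alternating string of signs \emph{occurs} in a function or sequence if those signs are taken at increasing arguments. If $w(0)=0$, every alternating string occurring in $w$ occurs in $w'$, as one sees by taking successive differences. Likewise, if $w$ vanishes for large $t$, every such string occurs in $-w'$. Consequently, a string occurring in $-\eta'$ on $(0,t_*)$ occurs in $-\eta^{(m)}=\sgn p$. It then occurs in $(-1)^{m-1}p^{(m-1)}(t)=\sum_{t_j>t}\gamma_j$, and hence in $(\gamma_j)$.

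Let $\epsilon_0,\ldots,\epsilon_l$ be the longest alternating string in $(\gamma_j)$. It is unique, since it lists the signs of the consecutive blocks. The function $\eta$ takes these values at nodes, so $\epsilon_0,\ldots,\epsilon_{l-1}$ occurs in $-\eta'$ on $(L,t_*)$. If $-\eta'$ took the sign $-\epsilon_0$ on $(0,L)$, a second alternating string of length $l+1$ would occur in $(\gamma_j)$. Hence $\eta$ is monotone on $[0,L]$. It is nonincreasing because $\eta(0)\ge1\ge\eta(L)$.

Finally, take nested node sets whose union is dense in $[L,\infty)$. Since $A_J\le1+L^m/m!$, the Arzel\`a--Ascoli theorem gives a limit with the required properties.
\end{proof}

Let Assumption \ref{A2} hold, put $L=T_0\mu^{-1/m}$, and suppose that
\begin{equation}\label{suff}
A(L)\ge2z_0/\mu .
\end{equation}
With $\eta$ from Lemma \ref{L4}, let $\eta_0(t)=z_0\,\eta(t\mu^{-1/m})/A(L)$. Then $-\mu/2\le\eta_0\le z_0\le1/2$ and $|\eta_0^{(m)}|\le1/2$, and $|\eta_0|\le\mu/2$ for $t\ge T_0$. By Lemma \ref{L1}, the intermediate derivatives are at most $\pi/4<4/5$. Convolve $\eta_0$ with a smooth probability density supported in a sufficiently short interval to the right of $0$. The result is a smooth reference $\alpha$ with bounded $\alpha^{(n)}$ and
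\begin{equation}\label{ref}
\begin{gathered}
\alpha=z_0\quad(t\le0),\qquad|\alpha|\le\tfrac34\mu\quad(t\ge T_0),\\
-\tfrac34\mu\le\alpha\le z_0+\tfrac34\mu,\qquad|\alpha^{(i-1)}|\le\tfrac45k_{ci}\quad(i=1,\ldots,n).
\end{gathered}
\end{equation}

\textbf{Step 5: The feedback.}
This step applies to arbitrary constraints and to any reference with the properties just listed. Let $\mu_1=\min\{\mu,k_{c1},\ldots,k_{cn}\}$ and $\delta=2^{-n}\mu_1/6$. Let Assumption \ref{A1} hold with $D\le2^{-m}\delta=4^{-n}\mu_1/3$. Define
\begin{equation}\label{u}
z_i=x_i-\alpha^{(i-1)},\qquad\chi_k=\sum_{j=0}^k\binom kjz_{j+1},\qquad
\zeta=\tan\frac{\pi\chi_m}{2\delta},\qquad u=\zeta\cos\zeta .
\end{equation}
Consider the maximal solution in the open region $|x_i|<k_{ci}$, $|\chi_m|<\delta$. All $\chi_k(0)$ vanish, and Pascal's rule gives $|\dot\chi_k+\chi_k-\chi_{k+1}|\le2^kD$ for $k<m$. Downward induction yields $|\chi_k|\le\delta+2^mD\le2\delta$. Binomial inversion then gives $|z_i|\le2^n\delta=\mu_1/6$. By (\ref{ref}), $x$ stays in a compact subset of the open box.

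Consequently, $\dot\chi_m$ differs from $f_n(\bar x_n,u)-f_n(\bar x_n,0)$ by at most a constant $R_0$. Let $\varsigma$ be the sign of $\partial f_n/\partial u$. Choose an integer $j>R_0/(\pi g_{n0})$ with $(-1)^j=-\varsigma$. At $\zeta=\pm j\pi$ we have $\varsigma u=\mp j\pi$, and hence $\pm\dot\chi_m<0$. Thus $|u|\le|\zeta|\le j\pi$. The solution is global, and (\ref{ref}) implies (\ref{obj}).

Combining the five steps, and using (\ref{low}) to verify (\ref{suff}), we obtain the following result.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold with $D\le4^{-n}\mu/3$, and put $L=T_0\mu^{-1/m}$. If
\[
\ln(z_0/\mu)\le mF(L/m)-\Gamma(L),
\]
then the controller (\ref{u}) achieves (\ref{obj}) with a bounded input, and $-\mu\le x_1\le z_0+\mu$ for all $t\geq0$.
\end{theorem}

\begin{remark}
Some exponential restriction on $D$ is unavoidable. Let $m\ge3$, and add the constant disturbance $D$ to equation $i=\lfloor m/e\rfloor$ of the chain. If $|x_n|\le1$, then $x_1(t)\ge Dt^i/i!-t^m/m!$. At $t=i$, the constraint $x_1<1$ forces $D\le2\,i!/i^i\le2\sqrt i\,e^{1-i}$. We do not claim that the base $4$ is optimal.
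\end{remark}

\section{Feasibility Check}
The following check does not refer to a controller or its gains. It is the condition of Theorem \ref{T1} with the sign of $\Gamma$ reversed.

\begin{theorem}\label{T2}
Let $k_{cn}=1$ and $L=T_0\mu^{-1/m}$. If some input makes the chain satisfy (\ref{obj}), then
\[
\ln(z_0/\mu)\le mF(L/m)+\Gamma(L).
\]
\end{theorem}

\begin{proof}
Extend $x_1$ by $z_0$ to negative times. Then $x_1(\mu^{1/m}t)/\mu\in\mathcal Y(L)$, so
\begin{equation}\label{nec}
A(L)\ge z_0/\mu .
\end{equation}
It remains to prove the upper bound on $A(L)$ in (\ref{main}).

Let $L_1$ be the least number such that $L_1\ge L+1$ and $mF(L_1/m)\ge1$. By Lemma \ref{L3},
\[
L_1\le L+3m,\qquad mF(L_1/m)\le mF(L/m)+1 .
\]
Construct $H$ as in Steps 1 and 2 for $\ell=L_1/m$, so that $B=eL_1^2$. Put $\sigma=1/(2L_1)\le a/4$.

Take $\eta$ from Lemma \ref{L4}, and let $\phi(t)=\eta(t-1)-\eta(t)$. Then $\phi=0$ for $t\le0$, $|\phi^{(m)}|\le2$, and $|\phi|\le2$ for $t\ge L_1$. Also $\phi\ge-2$ everywhere, and $\int_0^{L_1}\phi\ge A(L)-1$. Hence
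\begin{equation}\label{mass}
\hat\phi(2\sigma)+2L_1=\int_0^\infty(\phi+2)e^{-t/L_1}dt\ge A(L)/e .
\end{equation}
Write $\Phi(s)=\hat\phi(s+\sigma)=\Phi_1(s)+\Phi_2(s)$, splitting the Laplace integral at $t=L_1$, with $\Phi_2$ the tail. In the norm of $L^2(d\omega)$ on the imaginary axis, Plancherel's theorem gives
\[
\|\omega^m\Phi\|^2\le8\pi L_1,\qquad\|\Phi_2\|^2\le8\pi L_1 .
\]

By (\ref{inf}) and (\ref{E}), $H/(s+\sigma)^m$ is bounded in the right half-plane, and $e^{-L_1s}H$ is bounded in the left half-plane. Therefore $\Phi H$ belongs to the Hardy space $H^2$ of the right half-plane, and $\Phi_1H$ belongs to that of the left half-plane. Their boundary values are orthogonal. By (\ref{H}),
\[
\|\Phi H_+\|\le\|\Phi H_+-\Phi_1H_-\|=\|\Phi(H_+-H_-)+\Phi_2H_-\|\le3B\sqrt{8\pi L_1}.
\]
Cauchy's formula now gives
\[
|\hat\phi(2\sigma)|\,H(\sigma)\le\frac{\|\Phi H_+\|}{\sqrt{4\pi\sigma}}\le6eL_1^3 .
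\]
By (\ref{H}), $H(\sigma)\ge\frac{16}{17}e^{-mF(L_1/m)}$. With (\ref{mass}) and $L_1\ge2$, this yields $A(L)\le49L_1^3e^{mF(L_1/m)}$. Since $49<e^4$, the estimate (\ref{main}) follows.
\end{proof}

The term $\Gamma$ hides the case of fixed accuracy. We treat that case next, for arbitrary constraints. Let $M_0=1$ and $M_j=k_{c(j+1)}/z_0$ for $1\le j\le m$. Let $(\underline M_j)$ be the greatest log-convex minorant of $(M_j)$. Define
\[
h_j=\underline M_{j-1}/\underline M_j,\qquad S=(h_1+\cdots+h_m)/h_1\ge1,\qquad R=k_{c1}/z_0\ge2 .
\]
The time constants satisfy $h_1\ge\cdots\ge h_m$.

\begin{theorem}\label{T3}
For arbitrary constraints,
\[
-CS^{1/3}\ln^{2/3}(RS)\le\frac{T^*}{h_1}-\frac2\pi S\le C\Bigl(\frac{Sz_0}{\mu}\Bigr)^{1/3}.
\]
The upper bound is achieved by (\ref{u}), with $-\mu\le x_1\le z_0+\mu$, for every plant satisfying Assumption \ref{A1} with $D\le4^{-n}\mu_1/3$.
\end{theorem}

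\begin{proof}
Rescale time so that $h_1=1$. For $\re s\ge0$, put
\[
\Ti(s)=\int_0^s\frac{\arctan\xi}{\xi}\,d\xi,\qquad W(s)=\exp\Bigl(-\frac2\pi\sum_{j=1}^m\Ti(h_js)\Bigr).
\]
We have $\re\Ti(\ii\omega)=\frac\pi2\ln^+|\omega|$, and $\Ti(s)=\frac\pi2\ln s+O(1)$ at infinity. Thus $|W(s)|$ is comparable to $|s|^{-m}$ at infinity, and
\[
|W(\ii\omega)|=\prod_j\min\{1,|h_j\omega|^{-1}\}=\min_j\underline M_j|\omega|^{-j}=\min_jM_j|\omega|^{-j}.
\]
For $s=\sigma+\ii\omega$ with $\sigma,\omega>0$, we have $\partial_\omega\re\Ti(s)=-\im\int_0^1(1+s^2x^2)^{-1}dx\ge0$. Also $\Ti(x)\ge x-x^3/9$ for $x\ge0$, and $\sum h_j^3\le S$. With $\tau=2S/\pi$, it follows that
\begin{equation}\label{W}
|W(\sigma+\ii\omega)|\le W(\sigma)\le e^{-\tau(\sigma-\sigma^3/9)} .
\end{equation}

\emph{Lower bound.} Let $v\in W^{m,\infty}(\mathbb R)$ vanish for $t\le0$ and satisfy $|v^{(j)}|\le2RM_j$ for $0\le j\le m$. For $\re s\ge0$, we have $|\hat v(s+1/S)|\le2RS\min_jM_j|s|^{-j}$. Hence $\hat v(s+1/S)/W(s)$ is bounded and analytic in the right half-plane. By the maximum principle, its modulus is at most $2RS$.

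The function $\kappa^2$ is the transform of a probability density on $[0,2]$, and $\int|\kappa|^2d\omega\le2\pi$ on every vertical line in the right half-plane. Invert $\hat v\kappa^2$ on the line $\re s=\sigma+1/S$ and use (\ref{W}). This gives
\begin{equation}\label{dead}
\min_{[t,t+2]}v\le2e^3RS\exp\bigl(\sigma(t+2-\tau)+\tau\sigma^3/9\bigr)\qquad(0\le t\le S,\ \sigma>0).
\end{equation}
If (\ref{obj}) holds with $T_0\le S$, take $v=1-x_1/z_0$ and $t=T_0$. The left side is at least $1/2$. The choice $\sigma=(\ln(RS)/S)^{1/3}$ gives the lower bound. For $T_0>S$ it is immediate.

\emph{Upper bound.} Fix a smooth probability density $\psi$ supported in $[0,1]$, and let $b>0$. Let $v$ and $v_0$ be the inverse Laplace transforms of $W(s)\hat\psi(bs)/s$ and $e^{-\tau s}\hat\psi(bs)/s$. Both are smooth and vanish for $t\le0$. Also $0\le v_0\le1$, and $v_0=1$ for $t\ge\tau+b$. All derivatives of $v$ of positive order are bounded. For $1\le j\le m$,
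\[
|v^{(j)}|\le\frac1{2\pi}\int|\omega|^{j-1}|W(\ii\omega)\hat\psi(\ii b\omega)|\,d\omega\le\frac{C\underline M_{j-1}}b\le\frac{CM_j}b .
\]
For $|x|\le1$, the power series of $\Ti$ shows that $\Ti(\ii x)$ is imaginary and $|\Ti(\ii x)-\ii x|\le|x|^3$. Hence $|W(\ii\omega)-e^{-\ii\tau\omega}|\le2S|\omega|^3$ for $|\omega|\le1$. The same bound is trivial for $|\omega|\ge1$. Fourier inversion gives $|v-v_0|\le CS/b^3$.

Take $b=C(Sz_0/\mu)^{1/3}$ with $C$ large. Then $|v^{(j)}|\le M_j/2$ for $1\le j\le m$, and $|v-v_0|\le\mu/(2z_0)$. Thus $\alpha=z_0(1-v)$ satisfies (\ref{ref}) with $T_0=\tau+b$, and Step 5 applies.
\end{proof}

We can now determine the whole frontier.

\begin{theorem}\label{T4}
Let Assumption \ref{A2} hold, and put $\beta=\frac1m\ln(z_0/\mu)$. For all $m\ge2$, $z_0\le1/2$ and $\mu\le z_0/2$,
\[
\bigl|z_0^{-1/m}\,T^*-m\,\Theta(\beta)\bigr|\le Cm^{1/3}\ln^{2/3}m ,
\]
where $\Theta$ is given by (\ref{par}) and (\ref{front}). The upper bound is achieved by (\ref{u}) for every plant satisfying Assumption \ref{A1} with $D\le4^{-n}\mu/3$.
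\end{theorem}

\begin{proof}
Let $L(\beta)=\inf\{L:A(L)\ge e^{m\beta}\}$ and $\theta(\beta)=e^{-\beta}L(\beta)$. By scaling, $\theta(\beta)$ is the least time in which a function at rest at height $1$, with $m$th derivative bounded by $1$, can settle in $[-e^{-m\beta},e^{-m\beta}]$. So $\theta$ is nondecreasing, and $\theta\le4m/e$ by Lemma \ref{L2}. By (\ref{nec}), (\ref{suff}) and Step 5,
\[
\theta(\beta)\le z_0^{-1/m}T^*\le2^{1/m}\theta\bigl(\beta+\tfrac{\ln2}m\bigr).
\]
In view of Lemma \ref{L3}(a), it suffices to prove
\begin{equation}\label{theta}
|\theta(\beta)-m\Theta(\beta)|\le Cm^{1/3}\ln^{2/3}m\qquad\bigl(\beta\ge\tfrac{\ln2}m\bigr).
\end{equation}

Suppose first that $\beta\le\ln m$. Then $L(\beta)<2m^2$. Apply (\ref{main}) on both sides of $L(\beta)$ and use the continuity of $F$. This gives
\[
|F(L(\beta)/m)-\beta|\le\epsilon:=\Gamma(2m^2)/m\le C(\ln m)/m .
\]
The inverse of $F$ on $[2/\pi,\infty)$ is $e^\beta\Theta(\beta)$. Hence $\theta(\beta)\le me^\epsilon\Theta(\beta+\epsilon)$. If $\beta>\epsilon$, then also $\theta(\beta)\ge me^{-\epsilon}\Theta(\beta-\epsilon)$.

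If $\beta\le\epsilon$, take any $L>L(\beta)$ and the function $\eta$ of Lemma \ref{L4}. Put $v(t)=1-\eta(e^\beta t)/A(L)$. By Lemma \ref{L1}, inequality (\ref{dead}) applies with $M_j=1$, $S=m$ and $R=2$. Since $v\ge1/2$ for $t\ge e^{-\beta}L$, we obtain $\theta(\beta)\ge m\Theta(0)-Cm^{1/3}\ln^{2/3}m$ as before. In each case, (\ref{theta}) follows from the H\"older bound in Lemma \ref{L3}(a).

If $\beta>\ln m$, use $\theta(\ln m)\le\theta(\beta)\le4m/e$ and $4/e-\Theta(\ln m)\le C/m$.
\end{proof}

\begin{remark}
Formula (\ref{theta}) is also the minimum settling time of the classical $m$-fold integrator with an input bounded by one.
\end{remark}

\begin{remark}
Theorem \ref{T4} extends to tracking. Let $|y_d^{(i-1)}|\le k_{ci}/2$ for $i\le n$, with $y_d^{(n)}$ continuous and bounded. Suppose that the errors $x_i-y_d^{(i-1)}$ start at $[z_0,0,\ldots,0]^T$, with $z_0\le1/4$. The bounds $k_{ci}/2$ on these errors are sufficient for the state constraints, and the bounds $3k_{ci}/2$ are necessary. Either change multiplies $z_0^{1/m}$ by $1+O(1/m)$ after normalization, and leaves $\beta$ unchanged. In (\ref{u}), one replaces $\alpha$ by $y_d+\alpha$.
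\end{remark}

Finally, we return to the performance function (\ref{PF}).

\begin{corollary}\label{C1}
Let all $k_{ci}=1$. Fix $z_0$, $\mu$ and $\mu_0$ with $\varrho=(z_0-\mu)/\mu_0\in(0,1)$. The infimum of the times $T_0$ for which the chain can satisfy $|x_1(t)|\le\bar\mu(t)$ and the state constraints is
\[
(1+o(1))\,\frac{2n}{\pi(1-\varrho^\lambda)}\qquad(n\to\infty),
\]
uniformly in $0<\lambda<1$. In particular, $\lambda<1/n$ forces $T_0\ge(1+o(1))\,2n^2/(\pi\ln(1/\varrho))$, whereas $T^*\sim2n/\pi$.
\end{corollary}

\begin{proof}
Here $h_j=z_0^{1/m}\to1$ and $S=m$. Fix a small $\gamma>0$. Apply (\ref{dead}) with $t+2=(1-\gamma)\tau$ and $\sigma=\sqrt\gamma$. The right side tends to zero. So for large $n$, every trajectory within the constraints has $x_1(t_1)\ge z_0-\gamma\mu_0$ at some $t_1\ge(1-2\gamma)2n/\pi$. This forces $T_0\ge t_1/(1-(\varrho-\gamma)^\lambda)$.

Conversely, apply Theorem \ref{T3} with the accuracy $\gamma\mu_0\le\mu$. For large $n$, it gives a trajectory with $|x_1|\le z_0+\gamma\mu_0$ that settles by $t_2=(1+\gamma)2n/\pi$. This trajectory lies in the tube as soon as $T_0\ge t_2/(1-(\varrho+\gamma)^\lambda)$.

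By concavity of $1-e^{-x}$, the ratio $(1-(\varrho\pm\gamma)^\lambda)/(1-\varrho^\lambda)$ lies between $1$ and $\ln(\varrho\pm\gamma)/\ln\varrho$. Letting $\gamma\to0$ proves the uniform statement. The last claim uses $1-\varrho^\lambda\le\lambda\ln(1/\varrho)$.
\end{proof}

\section{Numerical Illustration}
The two examples below evaluate the closed formulas. They are not simulations.

\textit{Example 1:} Formulas (\ref{par}) and (\ref{front}) give the following points of the frontier.
\begin{center}
\begin{tabular}{c|ccccccc}
$\varphi$ & $0$ & $\pi/6$ & $\pi/3$ & $\pi/2$ & $2\pi/3$ & $5\pi/6$ & $\pi$\\ \hline
$\beta$ & $0$ & $0.0051$ & $0.0425$ & $0.1534$ & $0.4082$ & $0.9949$ & $\infty$\\
$\Theta$ & $0.637$ & $0.663$ & $0.738$ & $0.858$ & $1.024$ & $1.233$ & $1.472$
\end{tabular}
\end{center}
The middle point is elementary. Reducing the error by the factor $(e/2)^{m/2}$ takes the normalized time $(1+o(1))\,m\sqrt{2/e}$.

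\textit{Example 2:} Take $z_0=0.5$, $\mu=0.05$ and $\mu_0=1$, the amplitudes in the first example of \cite{wwm}. Let all constraints equal one and let $n\to\infty$. Then $\varrho=0.45$ and $T^*\sim0.637n$. With $\lambda=0.3$, the least feasible $T_0$ in (\ref{PF}) is asymptotically $2.99n$. With $\lambda<1/n$, it is asymptotically at least $0.797n^2$. The reason is visible in (\ref{dead}). The output cannot settle before about $2n/\pi$, while a tube with small $\lambda$ does most of its shrinking at the start.

\section{Conclusion}
This paper has determined the high-order trade-off between settling time and accuracy for state constrained integrator chains that start at rest. Under Assumption \ref{A2}, the minimum time follows the explicit curve $\Theta$, which runs from $2/\pi$ at fixed accuracy to $4/e$ at exact arrival. For arbitrary constraints and fixed accuracy, the leading term is $\frac2\pi\sum h_j$ when $S$ is large and $R$ is fixed. The lower bounds apply to every class of plants containing the chain. The matching controller requires Assumption \ref{A1} with a small $D$, and its input is bounded but not prescribed. The error terms are too large to be informative at low order, and the frontier for uncertain virtual control gains is not determined here.

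\end{document}
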